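\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}

\newtheorem{DEF}{Definition}
\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{COR}{Corollary}
\newtheorem{CLM}{Claim}
\newtheorem{PRO}{Proposition}
\theoremstyle{definition}
\newtheorem{EXA}{Example}

\newcommand{\TTT}{\mathcal{T}}
\newcommand{\IN}{\textsc{in}}
\newcommand{\OUT}{\textsc{out}}
\newcommand{\NP}{\text{\normalfont NP}}
\newcommand{\coNP}{\text{\normalfont co-NP}}
\newcommand{\may}{\rightarrow}

\title{\LARGE A Complexity Dichotomy for Persuasive Argumentation\\
  with Argument Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a value-based argumentation system, an argument is subjectively
  accepted if it prevails under some ranking of the values, and
  objectively accepted if it prevails under every ranking. Kim,
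  Ordyniak, and Szeider (\emph{Artificial Intelligence} 175, 2011)
  showed that both questions are intractable even when at most two
  arguments share a value, but become polynomial if the system is also
  bipartite.

  We place these results in a general dichotomy. A \emph{template}
  consists of a finite set of roles, a relation that says which roles
  may attack which, and a downward closed condition on how many
  arguments of each role may share a value. For every fixed template,
  with the roles of the arguments given in the input, we prove that
  subjective acceptance is polynomial or NP-complete, and that objective
  acceptance is polynomial or co-NP-complete. In the hard cases the
  Exponential Time Hypothesis excludes algorithms that are
  subexponential in the number of arguments. The dividing line is a
  decidable property of the template. One greedy algorithm with a
  bounded number of guesses solves all cases on the polynomial side,
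  which include classes with arbitrarily many arguments per value and
  classes that are not bipartite.
\end{abstract}

\section{Introduction}

Dung's argumentation systems~\cite{Dung95} represent a debate by a
directed graph of arguments and attacks. People who agree on this graph
can still disagree on the outcome, because they care about different
things. Bench-Capon's \emph{value-based systems}~\cite{BenchCapon03}
account for this. Every argument promotes a value, an \emph{audience}
ranks the values, and an attack fails if it is directed against an
argument of higher rank. One then asks whether some audience accepts a
given argument (\emph{subjective acceptance}) and whether all audiences
do (\emph{objective acceptance}).

The first question is $\NP$-complete and the second is
$\coNP$-complete~\cite{DunneBenchcapon04}. Two kinds of restrictions
have been used in the search for tractable cases. The first kind
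concerns the global shape of a system. Dunne~\cite{Dunne10} gave
polynomial-time algorithms for certain tree-shaped interactions between
values, and Kim, Ordyniak, and Szeider~\cite{KOS11} gave one for bounded
treewidth of the graph that records both attacks and shared values.

The second kind is local: it says who may attack whom, and which
arguments may share a value. Let the \emph{value-width} be the largest
number of arguments with a common value. Both problems are hard for
value-width~3, even on trees~\cite{Dunne07}. They remain hard for
value-width~2, but they are polynomial for bipartite systems of
value-width~2~\cite{KOS11}. These results leave open which other local
restrictions are tractable, whether those need different algorithms, and
whether some of them have intermediate complexity. Later work on
value-based systems has treated average-case
algorithms~\cite{NofalDunneAtkinson12}, the robustness of a single
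audience~\cite{Fazzinga25}, and the explanation of given attack
relations by values~\cite{Airiau17,Sadowski26}. We know of no
classification of local restrictions. For logic-based argumentation, a
different formalism, Creignou, Egly, and Schmidt~\cite{Creignou14}
obtained classifications in the framework of Schaefer's dichotomy
theorem~\cite{Schaefer78}.

\paragraph{Our Contribution}
We prove a dichotomy theorem for value-based argumentation. It rests on
the following notions.
\begin{itemize}
\item A \emph{template} has finitely many \emph{roles}, such as the
  parties of a debate or the kinds of argument they use. It specifies
  which roles may attack which, and it specifies a downward closed
  family of combinations of roles that may share a value. Instances come
  with a role for each argument.
\item A \emph{dispute} is a pattern of claims and objections, permitted
  by the template, in which every objection has to be answered if the
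  query argument is to be accepted. A dispute forces some values to be
  ranked above others.
\item The \emph{conflict-width} of a template measures how many claims
  of one dispute can be exposed to attacks from distinct values that are
  forced to be ranked at least as high.
\end{itemize}
For every fixed template and every role of the query argument we show:
\begin{itemize}
\item[(N)] If the conflict-width is infinite, then subjective acceptance
  is $\NP$-complete. Under the Exponential Time Hypothesis (ETH) it
  cannot be decided in time $2^{o(n)}$ for systems with $n$ arguments.
\item[(P)] If the conflict-width is finite, then subjective acceptance
  can be decided in polynomial time, by guessing a bounded number of
  values and arguments and ranking the other values greedily.
\item[(D)] It is decidable which of the two cases applies.
\end{itemize}
A corresponding dichotomy holds for objective acceptance. We evaluate
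the criterion for three families of templates.
\begin{itemize}
\item[(E1)] For bipartite templates, subjective acceptance is
  $\NP$-complete if a value may contain one argument from the side of
  the query together with two from the other side. Otherwise it is
  polynomial, however many arguments from the side of the query share a
  value.
\item[(E2)] For any attack relation between roles and any bound on the
  value-width, the criterion is an explicit condition on walks between
  roles.
\item[(E3)] There are tractable templates that permit odd cycles and
  unbounded value-width and that can express inference in Horn logic.
\end{itemize}
The hardness of value-width~2 and the tractability of bipartite systems
of value-width~2 are special cases. Templates do not express bounds on
treewidth or on the total number of attacks within values, so the
results of~\cite{KOS11} on those parameters are not subsumed.

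Several ideas come from earlier work. Disputes generalize the
\emph{certifying paths} of~\cite{KOS11}, which are in turn related to
the dialogues of Bench-Capon, Doutre, and
Dunne~\cite{BenchcaponDoutreDunne07}. The passage between subjective and
objective acceptance is also adapted from~\cite{KOS11}. The ordering
constraints in a dispute resemble causal links and threats in
partial-order planning~\cite{McAllester91}, and the phases of our
algorithm resemble the evaluation of stratified logic
programs~\cite{AptBlairWalker88}. To obtain small hard instances we use
the acceleration technique of Karp and Miller~\cite{KarpMiller69}.

\medskip\noindent
Section~\ref{sec:pre} defines value-based systems and templates.
Section~\ref{sec:main} introduces disputes and proves (N), (P), and~(D).
Section~\ref{sec:explicit} derives (E1)--(E3), and
Section~\ref{sec:concl} states open questions. Two auxiliary lemmas that
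do not concern argumentation are proved in the appendix.

\section{Arguments, values, roles, and templates}\label{sec:pre}

\subsection{Value-based systems}

\begin{DEF}
  A \emph{value-based system} $F=(X,A,V,\eta)$ consists of a finite set
  $X$ of \emph{arguments}, a set $A\subseteq X\times X$ of
  \emph{attacks}, a set $V$ of \emph{values}, and a surjection
  $\eta:X\to V$, such that the attacks among the arguments of any one
  value form an acyclic graph. An \emph{audience} is a total ordering
  $\leq$ of~$V$.
\end{DEF}

Such orderings are called specific audiences in~\cite{KOS11}. We
identify a value $v$ with the set $\eta^{-1}(v)$ and put $n=|X|$.

An attack $(y,x)$ is \emph{effective} for an audience if
$\eta(y)\geq\eta(x)$. The effective attacks form an acyclic graph. Hence
there is exactly one labeling of the arguments by \IN\ and \OUT\ in
which an argument is \OUT\ if and only if it is effectively attacked by
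an argument that is \IN. The arguments labeled \IN\ form the unique
preferred extension for this audience. An argument is \emph{subjectively
  accepted} if it is \IN\ for some audience, and \emph{objectively
  accepted} if it is \IN\ for every audience.

The labels in a value do not depend on the values below it. We can
therefore build an audience by \emph{placing} the values one at a time,
starting with the highest. The labels in a value are determined when it
is placed.

\subsection{Templates}

\begin{DEF}
  A \emph{template} is a triple $\TTT=(R,H,\Gamma)$, where $R$ is a
  finite set of \emph{roles}, $H\subseteq R\times R$, and
  $\Gamma\subseteq\mathbb{N}^R$ is downward closed and contains all unit
  vectors.

  A \emph{$\TTT$-system} is a value-based system together with a map
  $\lambda:X\to R$ such that
  \begin{enumerate}
  \item $(\lambda(y),\lambda(x))\in H$ for every attack $(y,x)$, and
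  \item the \emph{composition} of every value, that is, the vector that
    counts its arguments of each role, lies in~$\Gamma$.
  \end{enumerate}
\end{DEF}

We write $\rho\may\pi$ for $(\rho,\pi)\in H$ and say that $\rho$
\emph{may attack} $\pi$. We use the same phrase for arguments with these
roles. The relation $H$ can have loops, and it governs attacks within a
value as well as attacks between values.

The set $\Gamma$ can be infinite. By Dickson's lemma~\cite{Dickson13},
however, its complement has finitely many minimal elements, and we take
these as the description of $\Gamma$. Let $K\geq 1$ be an upper bound on
their entries. Then
\begin{equation}\label{eq:trunc}
  \gamma\in\Gamma \quad\Longleftrightarrow\quad \min(\gamma,K)\in\Gamma,
\end{equation}
where the minimum is taken in each coordinate. In particular, a value
that has $K$ arguments of some role can receive any number of further
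arguments of that role.

\begin{EXA}
  One role with a loop and $\Gamma=\{0,\dots,w\}$ describes the systems
  of value-width at most $w$. Two roles \emph{pro} and \emph{con} that
  may attack each other but not themselves describe bipartite systems.
  We call such templates \emph{two-party templates}. The choice
  $\Gamma=\{(i,j)\mid i+j\leq 2\}$ gives the tractable class
  of~\cite{KOS11}.
\end{EXA}

\subsection{Computational problems}

For a fixed template $\TTT$ and a role $r$ we study the following
problems.
\begin{quote}
  \textsc{Subjective Acceptance}$(\TTT,r)$

  \emph{Instance:} A $\TTT$-system, including the map $\lambda$, and an
  argument $x_1$ of role $r$.

  \emph{Question:} Is $x_1$ labeled \IN\ for some audience?
\end{quote}
\begin{quote}
  \textsc{Objective Acceptance}$(\TTT,r)$

  \emph{Instance:} A $\TTT$-system, including the map $\lambda$, and an
  argument $x_1$ of role $r$.

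  \emph{Question:} Is $x_1$ labeled \IN\ for every audience?
\end{quote}
The problems belong to $\NP$ and $\coNP$, respectively. The next lemma
adapts Lemma~2 of~\cite{KOS11} to arbitrary value-width. We write $F-v$
for the system $F$ without the value $v$ and its arguments.

\begin{LEM}\label{lem:obj}
  An argument $x$ is not objectively accepted in $F$ if and only if it
  has an attacker $p$ such that either $\eta(p)=\eta(x)$ and $p$ is
  subjectively accepted in $F$, or $\eta(p)\neq\eta(x)$ and $p$ is
  subjectively accepted in $F-\eta(x)$.
\end{LEM}
\begin{proof}
  The argument $x$ is \OUT\ exactly when some attacker $p$ with
  $\eta(p)\geq\eta(x)$ is \IN. If $\eta(p)>\eta(x)$, then deleting
  $\eta(x)$ does not change the label of $p$. Conversely, an audience
  for $F-\eta(x)$ can be extended by $\eta(x)$ as its lowest value
  without changing any label.
\end{proof}

\section{Disputes and conflict-width}\label{sec:main}

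Fix a template $\TTT=(R,H,\Gamma)$ and a role $r$. The following objects
depend only on $\TTT$ and $r$, and not on an instance.

\begin{DEF}\label{def:dispute}
  A \emph{dispute} is a sequence of nonempty values $u_0,u_1,\dots$
  whose arguments have roles. Each argument is a \emph{claim}, an
  \emph{objection}, or a \emph{bystander}. Claims and bystanders are
  called \emph{live}. Some pairs $(u,v)$, with $u$ earlier than $v$, are
  \emph{links}. We write $u\preceq v$ if a possibly empty path of links
  leads from $u$ to $v$, and we put
  \[
  \Pi(v)=\{\,\lambda(s)\mid s\text{ is a claim with }\eta(s)\preceq v\,\}.
  \]
  A dispute must be obtained from the single value $u_0=\{x_1\}$, where
  $x_1$ is a claim of role $r$, by finitely many of the following moves.
  Here $v$ is the currently last value, and its composition must stay
  in~$\Gamma$.
  \begin{enumerate}
  \item[D1] Add to $v$ an objection that may attack some role in
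    $\Pi(v)$. This objection is \emph{open}.
  \item[D2] Choose an open objection $y$ and a claim $d(y)\in v$ that
    may attack $y$. The claim is newly added; if $y\notin v$, it can
    instead be an existing claim of $v$. Now $y$ is \emph{rebutted} and
    no longer open. If $y\notin v$, add the link $(\eta(y),v)$.
  \item[D3] Add a bystander to $v$.
  \item[D4] Choose a claim $s\in v$ and a live argument $y$ of an
    earlier value that may attack $s$. Add the link $(\eta(y),v)$.
  \item[D5] Start a new value. The next move must be D2.
  \end{enumerate}
\end{DEF}

Every value $v$ of a dispute contains a claim and satisfies
$u_0\preceq v$. A link $(u,v)$ records a reason for ranking $v$
above~$u$: either an attack from $v$ has to succeed (D2), or an attack
on $v$ has to fail (D4). Move D1 admits only objections that cannot be
evaded by ranking their value below their target.

\begin{EXA}
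  A certifying path $(x_1,z_1,\dots,x_k,z_k,t)$ in the sense
  of~\cite{KOS11} gives a dispute with claims $x_1,\dots,x_k,t$ and
  objections $z_1,\dots,z_k$, whose links form a path.

  In general disputes branch. Let $u_0$ contain two objections, rebutted
  by claims $s_1\in u_1$ and $s_2\in u_2$. An argument $z\in u_2$ that
  attacks only $s_1$ need not be answered, since $u_2$ can be ranked
  below $u_1$. If $s_1$ attacks $s_2$, however, then $u_2$ must be
  ranked above $u_1$, and $z$ must be answered. This is a move D4
  followed by a move~D1.
\end{EXA}

\begin{DEF}
  A \emph{conflict} of a dispute is a pair $(s,a)$ of a claim $s$ and a
  value $a$ such that $\eta(s)\preceq a$ and some live argument $y\in a$
  may attack $s$. It has \emph{type} $(\lambda(y),\lambda(s))$ for each
  such $y$. Conflicts $(s_1,a_1),\dots,(s_N,a_N)$ are
  \emph{independent} if the $s_i$ are pairwise distinct and the $a_i$
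  are pairwise distinct.

  The \emph{conflict-width} $\kappa(\TTT,r)\in\mathbb{N}\cup\{\infty\}$
  is the supremum, over all disputes, of the number of independent
  conflicts.
\end{DEF}

\begin{THE}\label{the:hard}
  {\normalfont(A)} If $\kappa(\TTT,r)=\infty$, then \textsc{Subjective
    Acceptance}$(\TTT,r)$ is $\NP$-complete.
  {\normalfont(B)} If $\kappa(\TTT,\pi)=\infty$ for some role
  $\pi\may r$, then \textsc{Objective Acceptance}$(\TTT,r)$ is
  $\coNP$-complete.
  In both cases the problem cannot be solved in time $2^{o(n)}$ unless
  the ETH fails.
\end{THE}

\begin{THE}\label{the:easy}
  {\normalfont(A)} If $\kappa(\TTT,r)<\infty$, then \textsc{Subjective
    Acceptance}$(\TTT,r)$ is solvable in polynomial time.
  {\normalfont(B)} If $\kappa(\TTT,\pi)<\infty$ for all roles
  $\pi\may r$, then \textsc{Objective Acceptance}$(\TTT,r)$ is solvable
  in polynomial time.
\end{THE}

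\begin{THE}\label{the:dec}
  Given $R$, $H$, $r$, and the minimal vectors outside $\Gamma$, it is
  decidable whether $\kappa(\TTT,r)$ is finite.
\end{THE}

The rest of this section proves these theorems.

\subsection{Certificates and saturated disputes}

A value $a$ of a dispute \emph{endangers} a value $b\neq a$ if some live
argument of $a$ may attack some claim of $b$. The dispute is
\emph{saturated} if, whenever $a$ endangers $b$, either $(a,b)$ is a
link or $b\preceq a$. Thus, in a saturated dispute,
\begin{equation}\label{eq:sat}
  \text{if $a$ endangers an earlier value $b$, then $b\preceq a$.}
\end{equation}

\begin{LEM}\label{lem:sat}
  Every dispute can be made saturated in polynomial time by adding links
  and reordering the values other than $u_0$.
\end{LEM}
\begin{proof}
  Go through the pairs $(a,b)$ such that $a$ endangers $b$, and add the
  link $(a,b)$ unless $b\preceq a$ holds at that moment. The links stay
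  acyclic. Take a topological ordering of the values; it begins with
  $u_0$. Build the values in this order, each by its original moves
  followed by one move D4 for each new link into it. An original move D2
  or D4 refers only to the current value and to values linked to it,
  which are already complete. An original move D1 remains legal because
  the set $\Pi(v)$ at that move has not shrunk.
\end{proof}

Saturation destroys no conflict. Next we relate disputes to instances.

\begin{DEF}
  A \emph{certificate} for $x_1$ in a value-based system is a tuple
  $(S,Y,d,\leq)$, where $S$ and $Y$ are disjoint sets of arguments,
  $x_1\in S$, $d$ maps $Y$ to $S$, and $\leq$ is an audience, such that:
  \begin{enumerate}
  \item[C1] Every $y\in Y$ is attacked by $d(y)$, and
    $\eta(y)\leq\eta(d(y))$.
  \item[C2] If $y\notin Y$ attacks $s\in S$, then $\eta(y)<\eta(s)$.
  \end{enumerate}
\end{DEF}

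By induction along the effective attacks, the audience of a certificate
labels all of $S$ with \IN\ and all of $Y$ with \OUT. Conversely, if
$x_1$ is \IN\ for an audience, then the sets of arguments labeled \IN\
and \OUT\ give a certificate. So $x_1$ is subjectively accepted if and
only if it has a certificate.

The next lemma shows that a smallest certificate contains only steps
that are forced.

\begin{LEM}\label{lem:normal}
  Let $x_1$ be a subjectively accepted argument of role $r$ in a
  $\TTT$-system $F$. Then $x_1$ has a certificate $(S,Y,d,\leq)$ such
  that the values in $U=\eta(S)$, with all their arguments and listed in
  increasing order, form a saturated dispute. This dispute starts with
  $x_1$, its set of claims is $S$, and its set of objections is~$Y$.
\end{LEM}
\begin{proof}
  Take a certificate that minimizes $|S|+|Y|$. Removing from $S$ and $Y$
  all arguments below $\eta(x_1)$ leaves a certificate. So does moving
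  the values outside $U$ to the bottom and removing their arguments from
  $Y$. By minimality neither step removes anything. We may thus assume
  that $U$ consists of the highest values $u_0<u_1<\cdots$, that
  $u_0=\eta(x_1)$, and that $\eta(Y)\subseteq U$.

  We treat $v=u_0,u_1,\dots$ in turn. For each $v$ we apply the
  following rules until they produce nothing new, and then add the
  arguments of $v\setminus(S\cup Y)$ as bystanders.
  \begin{enumerate}
  \item[(a)] If $y$ is an open objection and $d(y)\in v$, rebut $y$ by
    $d(y)$ using D2. The only exception is when $y\in v$ and $d(y)$ is
    already in the dispute; then $y$ stays open.
  \item[(b)] If a claim $s\in v$ of the dispute is attacked in $F$ by an
    argument $y\notin Y$ of an earlier value of $U$, add the link
    $(\eta(y),v)$ using D4.
  \item[(c)] If $y\in Y\cap v$ attacks in $F$ a claim $s$ of the dispute
    with $\eta(s)\preceq v$, add $y$ using D1.
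  \end{enumerate}
  Compositions stay in $\Gamma$ since $\Gamma$ is downward closed. We
  show by induction that all arguments of $v$ enter the dispute. Suppose
  this holds for the earlier values. Let $S^-\subseteq S\cap v$ and
  $Y^-\subseteq Y\cap v$ consist of the arguments that the rules have
  not added, and let $D=\{u\mid u\preceq v\}$. Form a new audience that
  has the values outside $U$ at the bottom, then $D$, and then
  $U\setminus D$, each part in its old order. We claim that
  $S\setminus S^-$ and $Y\setminus Y^-$ form a certificate with this
  audience.

  Let $y\in Y\setminus Y^-$. If $d(y)\in v$, then $\eta(y)\leq v$, so
  $y$ is in the dispute, and by rule~(a) so is $d(y)$. Hence $d$ maps
  $Y\setminus Y^-$ to $S\setminus S^-$.

  The new audience reverses only pairs $u<w$ with $u\in U\setminus D$
  and $w\in D$. Such a pair satisfies $w\leq v$ and is not a link. By
  rule~(a) it is not of the form $(\eta(y),\eta(d(y)))$, so C1 still
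  holds. By rule~(b) it is not of the form $(\eta(y),\eta(s))$ for an
  attack of $y\notin Y$ on $s\in S\setminus S^-$, so C2 still holds for
  these attacks. It remains to check C2 for an attack of $y\in Y^-$ on
  $s\in S\setminus S^-$. If $\eta(s)\in D$, then $s$ is in the dispute
  and rule~(c) would have added $y$. So $\eta(s)\in U\setminus D$, and
  this value is now above $v=\eta(y)$.

  By minimality $S^-=Y^-=\emptyset$, which completes the induction. For
  $v\neq u_0$ the first rule applied is necessarily~(a), as D5 requires.

  We have built a dispute in which every inequality that C1 or C2
  demands between distinct values of $U$ is a link. Apply
  Lemma~\ref{lem:sat} and reorder $U$ accordingly. The new order
  respects all links, so we still have a certificate.
\end{proof}

\subsection{Small disputes with many conflicts}

Infinite conflict-width provides disputes with many conflicts, but it
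does not say how large they are or how to find them. A polynomial
reduction needs both. We obtain them by generating disputes with a
counter machine.

A \emph{vector addition system with states} (VASS) has finitely many
control states, finitely many counters over $\mathbb{N}$, finitely many
transitions, and an initial configuration. A transition changes the
state and adds a fixed integer vector to the counters. It is disabled if
a counter would become negative.

\begin{LEM}\label{lem:km}
  It is decidable whether a given counter of a VASS takes arbitrarily
  large values. If it does, then for this fixed VASS one can compute, in
  time polynomial in $N$, a run of length $O(N)$ after which the counter
  is at least $N$.
\end{LEM}

Decidability is due to Karp and Miller~\cite{KarpMiller69}. The bound on
the length follows from their method, and we include its proof in the
appendix.

A VASS cannot remember the relation $\preceq$. The next lemma, also
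proved in the appendix, allows it to count conflicts nevertheless. Paths
may consist of a single vertex.

\begin{LEM}\label{lem:trunk}
  Let $G$ be a directed acyclic graph and $M=N2^N$. For
  $1\leq i\leq M$ let there be a path from $b_i$ to $a_i$, where the
  $a_i$ are distinct and the $b_i$ need not be. Then $G$ has a possibly
  empty path $Q$ and $N$ paths, each from some $b_i$ to some $a_j$, with
  the following properties. They use distinct indices $i$ and distinct
  indices $j$, each meets $Q$ in a subpath or not at all, and no vertex
  outside $Q$ lies on two of them.
\end{LEM}

\begin{LEM}\label{lem:vass}
  For each $(\alpha,\beta)\in H$ one can construct a VASS with a counter
  \emph{score} such that:
  \begin{enumerate}
  \item[(1)] From a run of length $L$ that ends with score $N$ one can
    compute in polynomial time a dispute with $O(L)$ arguments and $N$
    independent conflicts of type $(\alpha,\beta)$.
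  \item[(2)] If some dispute has $N2^N$ independent conflicts of type
    $(\alpha,\beta)$, then some run reaches score~$N$.
  \end{enumerate}
\end{LEM}
\begin{proof}
  \emph{Generating disputes.} The control state records the following
  data about the current value $v$: its composition truncated at $K$,
  the roles of its claims, the roles of its live arguments, and
  $\Pi(v)$. By~\eqref{eq:trunc} this suffices to enforce $\Gamma$.
  Earlier values are represented by \emph{tokens}, with one counter for
  each kind of token. An \emph{objection token} $(\rho,P)$ stands for an
  open objection of role $\rho$ in a value $u$ with $\Pi(u)=P$. A
  \emph{live token} $(\rho,P)$ stands in the same way for a live
  argument.

  The first transition creates $x_1$. Each value is built in two stages.
  In the first stage a transition performs one of the following:
  \begin{itemize}
  \item a move D3;
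  \item a move D1 together with a move D2 that rebuts the new objection;
  \item a move D2 on an objection of an earlier value, which consumes an
    objection token;
  \item a move D4, which consumes a live token.
  \end{itemize}
  Consuming $(\rho,P)$ adds $P$ to $\Pi(v)$, and a new claim adds its
  role. In the second stage $\Pi(v)$ is final. A transition now either
  performs D1 and emits the corresponding objection token, or emits a
  live token for a live argument of $v$, or starts the next value
  together with its first move D2.

  Every run yields a dispute if we remember which argument each token
  stands for. Conversely, consider a dispute. Postponing a move D1
  within its value is harmless as long as it precedes its rebuttal,
  because $\Pi(v)$ only grows. So we may assume that an objection
  rebutted in its own value is added just before its rebuttal, and that
  all other objections are added last. Emitting one live token for each
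  later move D4, we obtain a run that generates the same arguments and
  links. Each link $(u,v)$ corresponds to a token emitted by $u$ and
  consumed by~$v$.

  \emph{Counting conflicts.} We now let each token be unmarked, or carry
  a \emph{pebble}, or be a \emph{trunk token}. We also add two counters,
  \emph{bank} and \emph{score}. When a value is started, the run
  declares whether it is a \emph{trunk value}. Only trunk values emit or
  consume trunk tokens. Each of them emits at most one, and each except
  the first must consume one before entering its second stage. Hence the
  trunk values that reach their second stage form a path of links.

  Every value has a \emph{store} for pebbles. For a trunk value this is
  the bank. For any other value it is one bit of the control state,
  which is initially empty. Creating a claim of role $\beta$, or
  consuming a token with a pebble, allows the run to put one pebble into
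  the store if there is room. In the second stage a pebble can be taken
  from the store and put on an emitted token. Alternatively it can be
  taken from the store to increase the score by one. This is permitted
  at most once per value, and only if the value has a live argument of
  role $\alpha$.

  Each pebble originates from its own claim $s$ of role $\beta$, and it
  can be taken from a store only at values $a$ with $\eta(s)\preceq a$.
  So the points of the score give independent conflicts of type
  $(\alpha,\beta)$. A transition creates at most two arguments, and (1)
  follows.

  For (2), let $(s_i,a_i)$ be the given conflicts. Apply
  Lemma~\ref{lem:trunk} to the graph of links, with $b_i=\eta(s_i)$.
  Declare the values on $Q$ to be trunk values, and send one pebble
  along each of the $N$ paths. Along $Q$ a pebble stays in the bank, and
  on the other links it travels on tokens. Every value and every link
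  outside $Q$ is used by at most one pebble, so this is a run with
  score~$N$.
\end{proof}

Since $H$ is finite, Lemma~\ref{lem:vass} shows that
$\kappa(\TTT,r)=\infty$ if and only if the score is unbounded for some
$(\alpha,\beta)\in H$. With Lemma~\ref{lem:km} this proves
Theorem~\ref{the:dec}. Using also Lemma~\ref{lem:sat}, we get the
following.

\begin{PRO}\label{pro:small}
  If $\kappa(\TTT,r)=\infty$, then there is a pair $(\alpha,\beta)\in H$
  for which one can compute, in time polynomial in $N$, a saturated
  dispute with $O(N)$ arguments and $N$ independent conflicts of type
  $(\alpha,\beta)$.
\end{PRO}

\subsection{Hardness for templates of infinite conflict-width}

We prove Theorem~\ref{the:hard} by a reduction from \textsc{3SAT}. Let
$\Phi$ have variables $\xi_1,\dots,\xi_k$ and clauses $C_1,\dots,C_m$
with three literals each. Take a dispute from
Proposition~\ref{pro:small} for a sufficiently large even $N=O(k+m)$.

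Sort its $N$ conflicts by the position of the value that contains the
claim. Consider the claims of the first half and the values of the
second half. All but at most one of these values come strictly later
than all of these claims. Choose $k$ such values $a_1,\dots,a_k$, and in
each $a_i$ a live argument $y_i$ of role $\alpha$.

Call a value \emph{rich} if it has at least $K$ claims of role $\beta$.
For each $P\subseteq R$, the first value $u$ that has a claim of role
$\beta$ and satisfies $\Pi(u)=P$, if there is one, is an \emph{anchor}.
The value $u_0$ is an anchor as well. From the claims of the first half
discard $x_1$ and all claims in anchors that are not rich. Of the claims
in any other value that is not rich keep at most one. We lose a constant
number of claims and then a factor of at most $K$. So we can choose $m$
remaining claims $s_1,\dots,s_m$. By~\eqref{eq:sat},
\begin{equation}\label{eq:complete}
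  \eta(s_j)\preceq a_i \quad\text{and}\quad \eta(s_j)\neq a_i
  \qquad\text{for all } i,j.
\end{equation}

We construct a system $F_\Phi$. First delete the objections that were
never rebutted, and define the following attacks among the remaining
arguments.
\begin{enumerate}
\item[A1] For every objection $y$, the claim $d(y)$ attacks $y$.
\item[A2] An objection attacks all claims that were added before it and
  that it may attack.
\item[A3] A live argument attacks all claims in later values that it may
  attack.
\end{enumerate}
Then we make copies.
\begin{itemize}
\item Each $a_i$ is replaced by two values $a_i^0,a_i^1$, each with one
  copy of every argument of $a_i$. The copy of $y_i$ in $a_i^b$ is
  called $y_i^b$.
\item If $\eta(s_j)$ is rich, then $s_j$ is replaced by three copies
  $s_j^1,s_j^2,s_j^3$ within this value.
\item Otherwise $\eta(s_j)$ is replaced by three values, each with one
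  copy of every argument of $\eta(s_j)$. The copies of $s_j$ are again
  called $s_j^1,s_j^2,s_j^3$, and we call $s_j$ \emph{special}.
\end{itemize}
Every other argument or value is its own only copy; this applies to
$x_1$. Whenever $x$ attacks $x'$ by A1--A3, every copy of $x$ attacks
every copy of $x'$. Finally we add the attacks that encode $\Phi$.
\begin{enumerate}
\item[A4] The argument $y_i^b$ attacks $s_j^t$ if setting $\xi_i=b$
  makes the $t$-th literal of $C_j$ false.
\end{enumerate}
All attacks respect $H$, and all compositions lie in $\Gamma$
by~\eqref{eq:trunc}. Within a value, every attack leads from a copy of a
newer argument to a copy of an older one, so there is no cycle. Thus
$F_\Phi$ is a $\TTT$-system with $O(k+m)$ arguments, and it can be built
in polynomial time.

\begin{CLM}
  If $\Phi$ is satisfiable, then $x_1$ is subjectively accepted in
  $F_\Phi$.
\end{CLM}
\begin{proof}
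  Fix a satisfying assignment. Choose one copy of every value and, in
  it, one copy of each of its arguments. Do this so that $a_i^b$ is
  chosen if $\xi_i=b$, and so that each chosen $s_j^t$ corresponds to a
  true literal. Rank the chosen values in the order of the dispute, and
  put all other values below them. Let $S$ and $Y$ consist of the chosen
  copies of the claims and of the objections. Condition C1 holds by~A1.
  For C2 we only need to consider an attack on $S$ that comes from a
  copy of a live argument in a chosen value. By our choice it is not an
  attack A4. So it is an attack A3, and it comes from a lower value.
  Hence $x_1$ has a certificate.
\end{proof}

For the converse we must allow for audiences that use several copies of
one value at different ranks.

\begin{CLM}
  If $x_1$ is subjectively accepted in $F_\Phi$, then $\Phi$ is
  satisfiable.
\end{CLM}
\begin{proof}
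  Fix an audience for which $x_1$ is \IN. For a value $u$ of the dispute
  let $u^*$ be its highest copy. Call a claim \emph{realized} if one of
  its copies is \IN. We first observe:
  \begin{enumerate}
  \item[$(*)$] If $y$ is a bystander, or a realized claim that is not
    special, then $\eta(y)^*$ contains a copy of $y$ that is \IN.
  \end{enumerate}
  Indeed, bystanders have no attackers. For a claim there is nothing to
  show if its value has only one copy. Otherwise all copies of the claim
  have the same attackers, and an attacker that is effective against the
  highest copy is effective against all of them.

  We show by induction on the moves of the dispute that the following
  statements hold for the part built so far.
  \begin{enumerate}
  \item[(i)] Every claim is realized.
  \item[(ii)] For every value $u$ and every $\pi\in\Pi(u)$, some claim
    of role $\pi$ has a copy that is \IN\ and whose value is at most
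    $u^*$.
  \item[(iii)] For every objection $y$ that we did not delete, the copy
    of $y$ in $\eta(y)^*$ is \OUT.
  \end{enumerate}
  They hold at the start because $x_1$ is \IN. Moves D3 and D5 do not
  affect them. Let $v$ be the current value.

  \emph{Move D1.} The new objection $y$ may attack some $\pi\in\Pi(v)$.
  If $y$ was not deleted, then by~(ii) and A2 its copy in $v^*$
  effectively attacks an argument that is \IN. So this copy is \OUT.

  \emph{Move D2.} The copy of $y$ in $\eta(y)^*$ is \OUT, and its only
  attackers are the copies of $d(y)$. So some copy of $d(y)$ is \IN\ and
  has a value between $\eta(y)^*$ and $v^*$. This gives~(i). It also
  gives~(ii) for the role of $d(y)$ and for the roles that $v$ inherits
  from $\Pi(\eta(y))$.

  \emph{Move D4}, with $y\in u$ and $s\in v$. Suppose $y$ is not
  special. By~$(*)$ a copy of $y$ in $u^*$ is \IN, and by A3 it attacks
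  all copies of $s$. As $s$ is realized, $u^*<v^*$, and (ii) passes from
  $u$ to $v$. Now suppose $y$ is special. Then some anchor $u'$ earlier
  than $u$ has $\Pi(u')=\Pi(u)$ and contains a claim $y'$ of role
  $\beta$. Anchors contain no special claims, and $y'$ attacks $s$
  by~A3. The previous reasoning therefore gives $(u')^*<v^*$, and (ii)
  passes from $u'$ to $v$.

  This completes the induction. Along the way we have seen that every
  link $(u,v)$ satisfies $u^*<v^*$, unless it was made by a move D4 with
  a special claim $y$. Call the latter links \emph{special}.

  By~(i), every clause $C_j$ has an argument $s_j^t$ that is \IN. We
  show that $\eta(s_j^t)<a_i^*$ for all $i$. By~\eqref{eq:complete}
  there is a nonempty path of links from $\eta(s_j)$ to $a_i$. If it has
  no special link, then $\eta(s_j^t)\leq\eta(s_j)^*<a_i^*$. Otherwise
  let $(u,v)$ be its last special link, made with the claim $s\in v$.
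  Then $\beta\may\lambda(s)$, and $v$ is later than $\eta(s_j)$. By A3,
  $s_j^t$ attacks all copies of $s$. Since $s$ is realized,
  $\eta(s_j^t)<v^*\leq a_i^*$.

  Set $\xi_i=b$ where $a_i^*=a_i^b$. By~$(*)$, the argument $y_i^b$ is
  \IN. An attack of $y_i^b$ on $s_j^t$ would be effective, so there is
  none. By A4 the $t$-th literal of $C_j$ is true.
\end{proof}

The two claims prove part~(A) of Theorem~\ref{the:hard}. For part~(B),
apply the reduction to the role $\pi$, and add an argument $x_0$ of role
$r$ that has a value of its own and is attacked only by $x_1$. By
Lemma~\ref{lem:obj}, $x_0$ is objectively accepted if and only if $\Phi$
is unsatisfiable. Both systems have $O(k+m)$ arguments. Under the ETH,
\textsc{3SAT} cannot be solved in time $2^{o(k+m)}$~\cite{IPZ01}, which
gives the last statement of the theorem.

\subsection{Polynomial-time algorithm for templates of finite
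  conflict-width}

Let $c=\kappa(\TTT,r)$ be finite, and consider a $\TTT$-system with a
query argument $x_1$ of role $r$. A \emph{guess} consists of
\begin{itemize}
\item a sequence $e_1,\dots,e_p$ of at most $c+|R|+1$ distinct values,
  called \emph{milestones}, with $e_p=\eta(x_1)$;
\item a set $S_0$ of at most $c$ arguments that belong to milestones;
\item a partial map $\mu$ from the roles to the milestones.
\end{itemize}
The algorithm places values from the top. It shields each argument of
$S_0$ until the value of that argument is placed, and it shields the
whole role $\rho$ until $\mu(\rho)$ is placed. Formally, an unplaced
value that is not a milestone is \emph{safe} if every argument $y$ in it
that would be \IN\ if the value were placed next satisfies both of the
following conditions.
\begin{enumerate}
\item[S1] There is no role $\rho$ with $\lambda(y)\may\rho$ for which
  $\mu(\rho)$ is defined and unplaced.
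\item[S2] $y$ attacks no argument of $S_0$ whose value is unplaced.
\end{enumerate}
The algorithm is shown in Figure~\ref{fig:algo}.

\begin{figure}[tbh]
\centering
\begin{minipage}{0.8\linewidth}
\hrule\medskip
\begin{tabbing}
  \qquad\=\qquad\=\qquad\=\kill
  Algorithm \textsc{Greedy Audience}\\[2pt]
  Input: a $\TTT$-system and an argument $x_1$ of role $r$\\[2pt]
  Output: an audience for which $x_1$ is \IN, or \textsc{no}\\[6pt]
  for each guess $(e_1,\dots,e_p;\,S_0;\,\mu)$ do\\
  \> start with no value placed\\
  \> for $j=1,\dots,p$ do\\
  \> \> while some value is safe, place any safe value\\
  \> \> place $e_j$\\
  \> place the remaining values in any order\\
  \> if $x_1$ is \IN, output the audience and stop\\
  output \textsc{no}
\end{tabbing}
\hrule
\end{minipage}
\caption{The algorithm for templates of finite
  conflict-width.}\label{fig:algo}
\end{figure}

\begin{PRO}\label{pro:algo}
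  \textsc{Greedy Audience} solves \textsc{Subjective
    Acceptance}$(\TTT,r)$ in time $n^{O(c+|R|)}$.
\end{PRO}
\begin{proof}
  There are $n^{O(c+|R|)}$ guesses, and each is processed in polynomial
  time. Any audience that is output accepts $x_1$. It remains to find a
  successful guess when $x_1$ is subjectively accepted.

  Take $(S,Y,d,\leq)$ and $U$ from Lemma~\ref{lem:normal}. In this proof
  ``above'' and ``below'' refer to $\leq$. The conflicts of the dispute
  form a bipartite graph between claims and values that has no matching
  of size $c+1$. By K\H{o}nig's theorem it has a vertex cover consisting
  of sets $S_0\subseteq S$ and $E_0\subseteq U$ with
  $|S_0|+|E_0|\leq c$. By~\eqref{eq:sat} we obtain:
  \begin{equation}\label{eq:cover}
    \text{if $u\in U\setminus E_0$, $y\in u\setminus Y$,
      $s\in S\setminus S_0$, and $\eta(s)<u$, then
      $(\lambda(y),\lambda(s))\notin H$.}
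  \end{equation}
  Let $\mu(\rho)$ be the lowest value that contains an argument of
  $S\setminus S_0$ of role $\rho$, if there is one. As milestones take
  the values in $E_0\cup\eta(S_0)\cup\mu(R)\cup\{\eta(x_1)\}$, in
  decreasing order. They lie in $U$, and $\eta(x_1)$ is the last of
  them. We show that for this guess the following invariant holds up to
  and including the placement of $e_p$.
  \begin{quote}
    In every placed value all arguments of $S$ are \IN. In every placed
    milestone $e$ all arguments of $Y$ are \OUT, and all values of $U$
    above $e$ are placed.
  \end{quote}
  Suppose the invariant holds at some moment before $e_p$ is placed. We
  draw two conclusions.

  \emph{(1) No argument $s\in S$ of an unplaced value is attacked by a
    placed argument $y$ that is \IN.} Suppose otherwise. If $\eta(y)$ is
  a milestone, then $y\notin Y$. By C2 the value $\eta(s)$ is above
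  $\eta(y)$, and so it is placed, a contradiction. Hence $\eta(y)$ was
  safe when it was placed. If $s\in S_0$, this contradicts S2. If
  $s\notin S_0$, then $\mu(\lambda(s))\leq\eta(s)$. By the invariant
  $\mu(\lambda(s))$ is still unplaced, which contradicts S1.

  \emph{(2) Let $u$ be the highest unplaced value of $U$. If $u$ were
    placed next, then $S\cap u$ would be \IN\ and $Y\cap u$ would be
    \OUT. Moreover, $u$ is a milestone or it is safe.} For the first
  statement use induction along the attacks within $u$. The attackers of
  $s\in S\cap u$ within $u$ belong to $Y$ by C2, so they are \OUT, and
  $s$ is \IN\ by~(1). For $y\in Y\cap u$, the argument $d(y)$ lies in
  $u$ or in a higher value of $U$, which is placed. In both cases $d(y)$
  is \IN, so $y$ is \OUT. Now assume that $u$ is not a milestone. Then
  $u\notin E_0$, all unplaced milestones are below $u$, and the
  arguments of $u$ that would be \IN\ are outside $Y$. So S1 follows
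  from~\eqref{eq:cover} and S2 follows from~C2.

  Consider the next step of the algorithm. Suppose it places a safe
  value $v$, and let $s\in S\cap v$. Since $v$ is not a milestone,
  $s\notin S_0$. So $\mu(\lambda(s))$ is defined and below $v$, and by
  the invariant it is unplaced. Attacks within $v$ respect $H$.
  Therefore S1 shows that no argument of $v$ that is \IN\ attacks $s$.
  Together with~(1) this shows that $s$ is \IN.

  Suppose instead that the algorithm places $e_j$. Then no value is
  safe. By~(2) the highest unplaced value of $U$ is a milestone, so it
  is $e_j$, and its labels are as required.

  Thus the invariant is preserved, and $x_1$ is \IN\ once $e_p$ is
  placed.
\end{proof}

Proposition~\ref{pro:algo} is part~(A) of Theorem~\ref{the:easy}.
Part~(B) follows by Lemma~\ref{lem:obj}, since deleting a value from a
$\TTT$-system leaves a $\TTT$-system.

\section{Explicit classifications}\label{sec:explicit}

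For many templates the conflict-width can be found by hand. We use the
following observation twice.

\begin{LEM}\label{lem:chain}
  If every value of a dispute has at most one objection, then a value
  without an objection is the last value.
\end{LEM}
\begin{proof}
  Every value after $u_0$ begins by rebutting an objection. So at most
  one objection is open at any time, and none is open after a value that
  has no objection. No further value can then be started.
\end{proof}

\subsection{Two-party templates}

\begin{COR}\label{cor:two}
  Let $\TTT$ be a two-party template. If $\Gamma$ forbids a value with
  one pro and two con arguments, then subjective acceptance of pro
  arguments and objective acceptance of con arguments can be decided in
  polynomial time. Otherwise these problems are $\NP$-complete and
  $\coNP$-complete, respectively.
\end{COR}
\begin{proof}
  In a dispute for the role pro, all claims are pro and all objections
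  are con. In the first case each value has at most one con argument,
  since it contains a claim. The value of a conflict contains a con
  bystander and hence no objection. By Lemma~\ref{lem:chain} it is the
  last value, so the conflict-width is at most~1.

  In the second case, give $u_0$ an objection. Then add any number of
  values that consist of a claim rebutting the previous objection, a new
  objection, and a con bystander. Each of them is in conflict with its
  own claim.
\end{proof}

So the bipartite class of~\cite{KOS11} stays tractable if we allow any
number of pro arguments in each value, and any number of con arguments
in values that have no pro argument.

\subsection{Arbitrary roles with a bound on the value-width}

\begin{COR}\label{cor:walks}
  Let $(R,H)$ be any finite directed graph, let
  $w\in\{2,3,\dots\}\cup\{\infty\}$, and let $\Gamma$ consist of the
  vectors whose entries sum to at most $w$. Then \textsc{Subjective
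    Acceptance}$(\TTT,r)$ is $\NP$-complete in the following two cases
  and polynomial otherwise.
  \begin{enumerate}
  \item[(1)] $w=2$, and there are roles $\alpha\may\beta$ that both have
    a directed walk of positive even length to $r$.
  \item[(2)] $w\geq 3$, and some directed walk of length three ends in
    $r$.
  \end{enumerate}
\end{COR}
\begin{proof}
  By induction on the moves, the role of every claim other than $x_1$
  has a walk of positive even length to~$r$.

  Let $w\geq 3$. If no walk of length three ends in $r$, then no role
  may attack such a claim, and the conflict-width is at most~1. If
  $\alpha\may\beta\may\zeta\may r$, use the chain from the previous
  proof with claims of role $\beta$, objections of role $\zeta$, and
  bystanders of role $\alpha$.

  Let $w=2$. Every value has a claim and thus at most one objection. By
  Lemma~\ref{lem:chain} only the last value can contain a bystander.
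  Also, $x_1$ is the only claim in $u_0$. So a conflict that involves
  neither the claim $x_1$ nor the last value has a type $(\alpha,\beta)$
  as in~(1). If there is no such pair, the conflict-width is at most~2.
  If there is one, build a chain of values with one claim and one
  objection each. Let their roles follow the walk of $\beta$ backwards
  from $r$, then the walk of $\alpha$, and so on alternately. A new walk
  can always be started because $r\in\Pi(v)$ for all $v$. Each
  repetition adds an independent conflict.
\end{proof}

A single role with a loop gives the hardness of value-width~2. The
classification of objective acceptance follows from parts~(B) of
Theorems~\ref{the:hard} and~\ref{the:easy}. For $w\geq3$, for instance,
the hard case is that some walk of length four ends in $r$.

\subsection{Layered debates}

Our last example has disputes that branch without bound.

\begin{EXA}
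  Fix $h\geq1$. There is a role $t$ for a thesis, and there are roles
  $p_i$ and $q_i$ for the supporting and opposing arguments on the
  levels $1\leq i\leq h$. The permitted attacks are
  \[
  q_i\may t \quad(\text{all } i),\qquad
  p_j\may q_i \quad(j\leq i),\qquad
  p_i\may p_j \ \text{ and }\ q_i\may p_j \quad(j<i).
  \]
  A value of \emph{level} $i$ has any number of arguments of the roles
  $p_i$ and $q_i$. A value can also consist of one thesis and any number
  of arguments of role $q_h$; we give it level $h$. For $h\geq2$ these
  systems need not be bipartite.

  In a dispute for $t$, the level never increases along a link. A claim
  of role $p_j$ may be attacked only from levels above $j$. So $x_1$ is
  the only claim that can occur in a conflict, and subjective acceptance
  of the thesis is polynomial by Theorem~\ref{the:easy}.

  Already for $h=1$ this problem expresses derivability from definite
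  Horn rules. Discard the rules whose head occurs in their body.
  Represent each other rule by a value with one $p_1$-argument for its
  head and one $q_1$-argument for each atom of its body. Give the value
  of the thesis one $q_1$-argument for the goal atom. Let every
  $q_1$-argument attack the thesis, and let every $p_1$-argument attack
  all $q_1$-arguments for the same atom. An audience accepts the thesis
  exactly if the rules ranked above it, read from the top, form a
  derivation that contains the goal.
\end{EXA}

\section{Conclusion}\label{sec:concl}

For every template, subjective and objective acceptance are either
polynomial or complete for $\NP$ and $\coNP$, respectively, and one can
decide which case holds. All hard cases have the same cause: a dispute
can force arbitrarily many claims to be ranked below arbitrarily many
values that may attack them. Where this does not happen, a bounded
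number of guesses and a greedy ranking suffice.

Three questions remain open. First, our templates use one relation for
the attacks within values and the attacks between values. Both the proof
of Proposition~\ref{pro:algo} and the copying step of the reduction use
that an attack permitted within a value is also permitted between
values. Does the dichotomy extend to two unrelated relations? Second, we
assume that the roles are given. Do the polynomial cases stay polynomial
if one is only promised that suitable roles exist? Third, our decision
procedure passes through vector addition systems, and we do not know the
exact complexity of recognizing the templates of finite conflict-width.

\section*{Appendix: Technical proofs}

\begin{proof}[Proof of Lemma~\ref{lem:km}]
  We prove the second statement. Let $z$ be the unbounded counter. We
  allow counters to take a value $\omega$, which is larger than every
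  integer and is not changed by transitions. Call a configuration
  \emph{good} if $z=\omega$ in it or if runs from it make $z$
  arbitrarily large. The initial configuration is good.

  Consider a good configuration in which $z$ is finite. The runs from it
  that repeat no configuration form a finitely branching tree in which
  $z$ is unbounded. By always passing to a subtree in which $z$ is
  unbounded, we obtain an infinite run through distinct good
  configurations. By Dickson's lemma it contains a configuration $g$ and
  a later configuration $g'$ with the same state such that $g\leq g'$
  and $g\neq g'$. Let $p$ be the sequence of transitions that leads to
  $g$, and $q$ the one from $g$ to $g'$. In $g$, replace by $\omega$ the
  counters that are larger in $g'$. The result is good and has more
  entries~$\omega$.

  Repeat this until $z=\omega$. We obtain fixed sequences
  $p_1,q_1,\dots,p_h,q_h$. The sequence $q_i$ increases each counter
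  that becomes $\omega$ in round $i$, and its net effect on the counters
  that remain finite is zero. Let $L\geq1$ bound the sum of all
  decrements in any one of these sequences, put $B=2hL$, and for
  $N\geq1$ consider
  \[
  p_1\,q_1^{NB^{h-1}}\;p_2\,q_2^{NB^{h-2}}\cdots\;p_h\,q_h^{N}.
  \]
  A counter that becomes $\omega$ in round $i$ stays nonnegative up to
  the end of that round, and it is then at least $NB^{h-i}$. The later
  rounds subtract at most $L\sum_{j>i}(1+NB^{h-j})\leq NB^{h-i}$ from
  it. The counters that never become $\omega$ stay nonnegative as well.
  So the sequence is a run. It has length $O(N)$ and ends with
  $z\geq N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunk}]
  Suppose first that every vertex lies on fewer than $2^N$ of the given
  paths. Then at least $N$ vertices are needed to meet all paths from
  $\{b_1,\dots,b_M\}$ to $\{a_1,\dots,a_M\}$. By Menger's theorem there
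  are $N$ vertex-disjoint paths between these sets, and we let $Q$ be
  empty.

  Now suppose that a vertex $w$ lies on at least $2^N$ of the paths.
  Take a tree in $G$, directed towards the root $w$, that contains their
  starting vertices. Put one mark on $b_i$ for each of these paths. Walk
  from the root, always entering a child whose subtree has the most
  marks, until no child has a mark in its subtree. At a visited vertex,
  let $f$ be the number of marks on that vertex plus the number of
  children that are not entered and have a mark in their subtree. If the
  entered subtree has $t\geq1$ marks, then the subtree of the visited
  vertex has at most $(f+1)t\leq 2^f t$ marks. The subtree of the last
  vertex has $f\leq 2^f$ marks. Hence the numbers $f$ sum to at
  least~$N$. So there are $N$ marks whose tree paths to $w$ are disjoint
  outside the walk.

  Apply the same argument to a tree directed away from $w$ that contains
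  the end vertices of the paths through $w$. As $G$ is acyclic, the two
  trees share only $w$. Let $Q$ be the union of the two walks, and join
  the $N$ paths into $w$ with the $N$ paths out of $w$ in any one-to-one
  manner.
\end{proof}

\end{document}
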